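# Adaptive Preconditioning with Momentum: Optimal Rates for Softmax-Type Losses and Width-Independent Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated guarantees for AdaGrad-type methods rely on one operator that bounds every Hessian and on one radius shared by all coordinates. Each requirement can cost a polynomial factor in the dimension. We remove these factors for two major problem classes by combining momentum and adaptive preconditioning with a dyadic averaging of past iterates. First, for $M$-quasi-self-concordant functions, such as the cross-entropy loss, we prove the gradient complexity $\tilde O(MR+\sqrt{L_*R^2/\varepsilon}+\sigma^2R^2/\varepsilon^2)$ in the Euclidean, $\ell_\infty$ and spectral norms. Here $L_*$ is the ordinary smoothness constant at the solution. Each term is optimal up to logarithms. Second, we solve mixed packing–covering linear programs deterministically in $\tilde O(1/\varepsilon)$ parallel iterations of nearly linear work, with no dependence on the width. The best previous width-independent bounds known to us are $\tilde O(1/\varepsilon^3)$ parallel iterations and $\tilde O(1/\varepsilon^2)$ sequential passes.

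## 1 Introduction

Momentum and adaptive preconditioning are the two main ingredients of Adam (Kingma and Ba, 2015). We study how much their combination can provably achieve for the problem

$$\min_{x\in Q}f(x),\tag{1}$$

where $f$ is convex and $Q$ is a convex subset of a finite-dimensional Euclidean space $\mathcal X$.

### 1.1 Baseline Algorithm: AdaGrad with Momentum

Kovalev (2025) showed that AdaGrad (Duchi et al., 2011) and related methods with Nesterov momentum reach accuracy $\varepsilon$ after

$$\tilde O\Big(\sqrt{\operatorname{tr}(\mathbf L)R^2/\varepsilon}+\sigma^2R^2/\varepsilon^2\Big)\tag{2}$$

iterations. For AdaGrad, $\mathbf L$ is a diagonal operator with $\nabla^2f(x)\preceq\mathbf L$ for all $x$, the radius $R$ is measured in $\ell_\infty$, and $\sigma$ is the noise level. Earlier accelerated diagonal methods are due to Joulani et al. (2020) and Ene et al. (2021). Xie et al. (2025) extended (2) to non-commuting preconditioners, and Kovalev (2026) removed the projections and the logarithms. These results all keep the global quantities $\mathbf L$ and $R$.

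### 1.2 Curvature That Moves

Consider the cross-entropy loss $f(x)=\ln\sum_{i=1}^de^{x_i}-\langle b,x\rangle$ on a cube of side $R\ge\ln d$ centered at zero. It is $1$-smooth in $\ell_\infty$. However, each diagonal entry of its Hessian equals $1/4$ somewhere, so $\operatorname{tr}\mathbf L\ge d/4$. The curvature is small at every point, but no single diagonal operator captures it.

One cannot simply replace $\operatorname{tr}\mathbf L$ with the $\ell_\infty$ smoothness constant $L$. Guzmán and Nemirovski (2015) proved that $\tilde\Omega(LR^2/\varepsilon)$ queries are then necessary. Cross-entropy, logistic and softmax losses have an additional property: they are quasi-self-concordant (Bach, 2010).

> **Q1.** *Can adaptive preconditioning accelerate such losses under ordinary $\ell_\infty$ or spectral smoothness, and what is the optimal complexity?*

### 1.3 Unknown Scales and Width

A common radius is wasteful when the coordinates of the solution have different scales. Kovalev (2025) leaves the design of parameter-free diagonal methods open. A classical form of this difficulty is the mixed packing–covering problem

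$$\text{find }x\ge0\text{ such that }Bx\le\mathbf 1,\quad Cx\ge\mathbf 1,\qquad\text{where }B,C\ge0.\tag{3}$$

Accelerated methods solve (3) in $\tilde O(w/\varepsilon)$ iterations, where the width $w$ can be as large as the number of variables (Sherman, 2017; Boob et al., 2019).

Width-independent methods go back to Luby and Nisan (1993) and Young (2001). The best ones take $\tilde O(\varepsilon^{-3})$ parallel iterations, or $\tilde O(\varepsilon^{-2})$ for pure packing and covering (Mahoney et al., 2016). The best sequential time for (3) is $\tilde O(\mathrm{nnz}/\varepsilon^2)$, where $\mathrm{nnz}$ counts the nonzero entries (Young, 2014). Time $\tilde O(\mathrm{nnz}/\varepsilon)$ is known for the pure problems, through randomized sequential methods (Allen-Zhu and Orecchia, 2015; Wang et al., 2016). Jambulapati and Tian (2023) record it as an open question whether these two restrictions are necessary.

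> **Q2.** *Can diagonal preconditioning with momentum be accelerated, parallel and width-independent at the same time?*

### 1.4 Contributions and Related Work

We answer both questions positively.

**(i)** In Section 3, we add dyadic checkpoint averaging to Nesterov momentum. The averaging lowers the objective by Bregman divergences between iterates at all time scales. These divergences pay for the movement of the curvature.

**(ii)** In Section 4, we obtain the complexity stated in the abstract (Theorem 1) and matching lower bounds (Theorem 2).

**(iii)** In Section 5, we solve (3) in $\tilde O(1/\varepsilon)$ deterministic parallel iterations (Theorem 3). The same theorem solves $\ell_\infty$ regression at the rate of Sherman (2017) under the best diagonal rescaling of the variables, without knowing that rescaling.

To the best of our knowledge, Theorems 1 and 3 are new.

**Quasi-self-concordant functions.** Second-order methods need $\tilde O(MR)$ Hessian subproblems (Cohen et al., 2017; Doikov, 2023; Contreras et al., 2024), or $\tilde O((MR)^{2/3})$ in the Euclidean norm (Carmon et al., 2020). Lobanov (2026) studies Euclidean acceleration under gap-dependent curvature. For the softmax of a known matrix, Sherman (2017) and Sidford and Tian (2018) build local metrics from the entries of the matrix. Theorem 1 uses only gradients of $f$, while Section 5 borrows their row-weighted metrics.

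**Techniques.** Our momentum step has the form of Auslander and Teboulle (2006). The preconditioner in Section 4 is a matrix version of the rule of Ene et al. (2021). In the spectral case it is a Kronecker sum, a structure also used by Duvvuri et al. (2024). Lemma 3(ii) is a variant of bounds by Kovalev (2025) and Xie et al. (2025). For a constant Hessian, Lemma 4 is the random-sign argument behind the little Grothendieck inequality (see Pisier, 2012). We combine it with Rademacher–Menshov chaining. Our averaging resembles Lookahead and its nested version (Zhang et al., 2019; Pushkin and Barba, 2021).

## 2 Preliminaries

**Notation.** The Bregman divergence of $f$ is $D(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. The local seminorm is $\|v\|_x=(\nabla^2f(x)[v,v])^{1/2}$. We write $\mathbb S^r_+$ for the positive semidefinite $r\times r$ matrices and $\|\cdot\|_{\rm op}$ for the operator norm. Operations on vectors, inequalities between vectors, and the absolute value $|B|$ are entrywise, and $\odot$ is the entrywise product. The symbol $\tilde O$ hides polylogarithmic factors in the dimension and the problem parameters.

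### 2.1 Preconditioning Framework

A geometry is described by a map $q\colon\mathcal X\to\mathbb S^r_+$ whose entries are quadratic forms, with $q(x)\ne0$ for $x\ne0$. For $P\succ0$, define

$$\|x\|=\|q(x)\|_{\rm op}^{1/2},\qquad\|x\|_P^2=\operatorname{tr}(Pq(x))\le\operatorname{tr}(P)\|x\|^2.$$

The first function is a supremum of Euclidean seminorms and hence a norm. The dual norms are $\|\cdot\|_*$ and $\|\cdot\|_{P,*}$.

**Assumption 1.** There is $\kappa\ge1$ such that $\mathbb E\|\sum_is_iv_i\|^2\le\kappa\|\sum_iq(v_i)\|_{\rm op}$ for all finite families $v_i\in\mathcal X$, where $s_i$ are independent uniform signs.

| Preconditioner | $\mathcal X$ | $q$ | Norm | $\kappa$ |
|---|---|---|---|---|
| scalar | $\mathbb R^d$ | $x^\top x$ | Euclidean | $1$ |
| diagonal | $\mathbb R^d$ | $\operatorname{diag}(x_i^2)$ | $\ell_\infty$ | $1+2\lceil\ln d\rceil$ |
| row-wise | $\mathbb R^{a\times b}$ | diagonal part of $XX^\top$ | largest row norm | $1+2\lceil\ln(ab+a)\rceil$ |
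| two-sided | $\mathbb R^{a\times b}$ | $XX^\top\oplus X^\top X$ | spectral | $1+2\lceil\ln(a+b)\rceil$ |

The last three values follow from Tropp (2016, Theorem 4.1): symmetric $d\times d$ matrices $H_i$ satisfy
$$\mathbb E\Big\|\sum_is_iH_i\Big\|_{\rm op}^2\le(1+2\lceil\ln d\rceil)\Big\|\sum_iH_i^2\Big\|_{\rm op}.$$
Apply this to $\operatorname{diag}(x)$, to the direct sum of the symmetric dilations of the rows of $X$, and to the symmetric dilation of $X$, respectively.

### 2.2 Assumptions on the Objective Function

**Assumption 2.** The set $Q$ is compact, with diameter at most $R$ in $\|\cdot\|$. The function $f$ is convex and $C^3$ near $Q$. For all $x\in Q$ and $u,v\in\mathcal X$,

$$|\nabla^3f(x)[u,u,v]|\le M\|v\|\,\|u\|_x^2,\qquad\|\nabla f(x)\|_*\le G.$$

Fix a solution $x^*$ of (1), and let $f^*=f(x^*)$ and $L_*=\max_{\|v\|\le1}\|v\|_{x^*}^2$. The constant $G$ enters our complexity bound only through logarithms.

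The next lemma says that the Hessian can change only at the price of a Bregman divergence. Let $\bar M=2M\sqrt{\ln(2+MR)}$.

**Lemma 1.** *Under Assumption 2, for all $x,y\in Q$ and $v\in\mathcal X$:*

1. *$D(y,x)\le\|y-x\|_x^2$ if $M\|y-x\|\le1$;*
2. *$\big|\|v\|_y-\|v\|_x\big|\le\bar M\|v\|\sqrt{D(y,x)}$.*

Our noise model follows Kovalev (2025). Exact gradients correspond to $\sigma=0$.

**Assumption 3.** A query at $x$ returns $\nabla f(x)+\nu$. Conditionally on the past, $\mathbb E\nu=0$ and $\mathbb E\|\nu\|_{\Sigma,*}^2\le\sigma$, where $\Sigma\succ0$ is fixed and $\sigma=\operatorname{tr}\Sigma$.

## 3 Momentum with Dyadic Averaging

For $t\ge1$, let $c_t$ be the number of integers $i\ge0$ such that $2^i$ divides $t$. Let $\pi(t)=t-2^{c_t-1}$, which is $t$ with its lowest binary one removed. Put $h=\lfloor\log_2N\rfloor+2$.

**Algorithm 1** (one epoch).

1. **Input:** points $x_{\rm in},z_{\rm in}$, a warm-up length $k_0\ge0$, a length $N$, and weights $\alpha_k\in(0,\frac12]$.
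2. Set $x_{-k_0}=x_{\rm in}$ and $z_{-k_0}=z_{\rm in}$.
3. **For** $k=-k_0,\dots,N-1$, with $t=k+1$:
   - set $y_k=(1-\alpha_k)x_k+\alpha_kz_k$;
   - compute $z_{k+1}=z_k+v_k$ by a preconditioned step, (4) or (8), using the gradient at $y_k$;
   - set $w_t=(1-\alpha_k)x_k+\alpha_kz_{k+1}$;
   - set $x_t=w_t$ if $t\le0$, and $x_t=\frac1{c_t+1}\big(w_t+\sum_{i=0}^{c_t-1}x_{t-2^i}\big)$ otherwise.
4. **Output:** $x_{\rm out}=\frac1N\sum_{k=0}^{N-1}x_k$.

The new ingredient is the last line of the loop. It requires storing $O(\log N)$ checkpoints. Define the tangent $\ell_k(z)=f(y_k)+\langle\nabla f(y_k),z-y_k\rangle$ and the *dissipation*

$$\mathcal E_T=\sum_{k=-k_0}^{T-1}D(x_k,y_k)+\sum_{t=1}^TD(x_{\pi(t)},x_t).$$

**Lemma 2.** *Let $f$ be convex, differentiable and non-negative on a convex set containing the iterates. For any choice of the points $z_k$ and any $-k_0<T\le N$,*

$$\sum_{k<T}\alpha_kf(x_k)+\tfrac12\mathcal E_T\le f(x_{\rm in})+(h-1)f(x_0)+\sum_{k<T}\big[\alpha_k\ell_k(z_{k+1})+D(w_{k+1},y_k)\big].$$

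*The term $(h-1)f(x_0)$ is absent if $T\le0$.*

For $k\ge0$, the pairs $(x_{\pi(t)},x_t)$ and $(x_k,y_k)$ are the edges of a tree rooted at $x_0$. The depth of $x_t$ is the number of binary ones in $t$, so every $y_k$ has depth at most $h-1$. Thus the algorithm gains one divergence for each edge of a shallow tree that reaches every query point.

## 4 Accelerated Adaptive SGD for Quasi-Self-Concordant Functions

### 4.1 General Algorithm and its Convergence

We run Algorithm 1 with $k_0=0$, $z_{\rm in}=x_{\rm in}\in Q$ and $\alpha_k=\alpha=3h/N$. Let $g_k$ be the stochastic gradient at $y_k$. Starting from $P_0=\delta I$, we use the step

$$z_{k+1}=\operatorname*{argmin}_{z\in Q}\ \langle g_k,z\rangle+\tfrac12\|z-z_k\|_{P_k}^2,\qquad P_{k+1}=\big(P_k^2+R^{-2}P_kq(v_k)P_k\big)^{1/2}.\tag{4}$$

In the diagonal case with inactive constraints, $P_k^2$ accumulates squared gradients, as in AdaGrad. If $Q$ is a box, the projection is coordinate-wise clipping. In the spectral case it is a convex quadratic subproblem, which may be expensive but needs no oracle calls.

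**Lemma 3.** *For arbitrary vectors $g_k$, the iterations (4) satisfy:*

- *(i) $\sum_{k<N}\langle g_k,z_{k+1}-x^*\rangle\le r\delta R^2$;*
- *(ii) $\|\sum_{k<N}q(v_k)\|_{\rm op}\le R^2\big(2+\ln(\|P_N\|_{\rm op}/\delta)\big)^2$;*
- *(iii) $\operatorname{tr}P_N\le r\delta+\frac1{2R}\sum_{k<N}\|g_k\|_*$.*

Next, we bound the total curvature along the steps, although each step meets a different Hessian.

**Lemma 4.** *Under Assumptions 1 and 2, with $V=\kappa\|\sum_{k<N}q(v_k)\|_{\rm op}$,*

$$\sum_{k<N}\|v_k\|_{y_k}^2\le2V\big[L_*+h\bar M^2(\mathcal E_N+f(x_0)-f^*)\big].$$

The dissipation in Lemma 2 absorbs the term $\mathcal E_N$ once $N$ exceeds $MR$ by a polylogarithmic factor. This gives our first main result.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\varepsilon>0$. Set $\delta=\varepsilon/(rR^2)$, $\Theta=1+(G+\sigma)R/\varepsilon$ and $\Lambda=2+\ln(rN^2\Theta^2)$. Suppose that*

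$$N\ge6h\big(1+\sqrt{\kappa h}\,\Lambda\bar MR\big).\tag{5}$$

*Run $S$ epochs, each started from the previous output. The last output $\hat x$ satisfies*

$$\mathbb Ef(\hat x)-f^*\le\frac{GR}{2^S}+\frac{12h\kappa\Lambda^2L_*R^2}{N^2}+\frac{3\Lambda\sigma R}{\sqrt N}+\frac{4\varepsilon}N.$$

*Hence, for each geometry in the table, the number of gradients needed for accuracy $\varepsilon$ is*

$$\tilde O\Big(1+MR+\sqrt{L_*R^2/\varepsilon}+\sigma^2R^2/\varepsilon^2\Big).\tag{6}$$

### 4.2 Optimality and Examples

The noise term in (6) is necessary already for linear functions of one variable (Nemirovski and Yudin, 1983). The following theorem covers the other two terms for deterministic methods.

**Theorem 2.** *Let $T\ge2$ and $\varepsilon>0$. Let $Q$ be the unit ball of the Euclidean or $\ell_\infty$ norm in dimension $T(T+1)$, so $R=2$. Consider a deterministic method that makes fewer than $T$ queries to $(f,\nabla f)$. In each case below, its error exceeds $\varepsilon$ on some function satisfying Assumption 2 with $\ln(GR/\varepsilon)=O(\ln^2T)$:*

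- *(a) $M=0$ and $L_*R^2/\varepsilon\le64T^2$;*
- *(b) $MR=O(T\ln T)$ and $L_*R^2/\varepsilon\le1$.*

The theorem extends to the two matrix norms by applying the $\ell_\infty$ instance to the diagonal of a square matrix.

**Cross-entropy.** The function $\ln\sum_ie^{x_i}$ has $M\le2$ and smoothness at most $1$ in $\ell_\infty$. Consider multiclass logistic regression with features of Euclidean norm at most one. It has $M\le2$ and $L_*\le1$ in both matrix norms. For $\varepsilon\le1$, Theorem 1 needs $\tilde O(1+R/\sqrt\varepsilon)$ exact gradients, with only logarithmic dependence on the numbers of classes and features.

**Connection with area convexity.** Smooth $\max_j(Bx-b)_j$ by a softmax with temperature $\mu=\tilde\Theta(\varepsilon)$. Then $M\le2\|B\|_{\infty\to\infty}/\mu$ and $L_*\le\|B\|_{\infty\to\infty}^2/\mu$. Bound (6) becomes $\tilde O(\|B\|_{\infty\to\infty}R/\varepsilon)$. This is the rate of Sherman (2017), obtained here from gradients alone.

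## 5 Width-Independent Acceleration

### 5.1 Algorithm and its Convergence

We consider a generalization of (3). Let $B$ be a real matrix and let $C\ge0$, with $n$ columns each and $m$ rows in total. Let $\varepsilon\in(0,\frac12]$.

**Assumption 4.** There is $u\ge0$ with $Bu\le b$, $|B|u\le\mathbf 1$ and $Cu\ge\mathbf 1$.

For $B\ge0$ and $b=\mathbf 1$, this is exactly the feasibility of (3). Define

$$\Gamma=16mn,\qquad\zeta=\frac{\varepsilon}{2n\ln\Gamma},\qquad\lambda=c_\star\ln\frac{mn}\varepsilon,$$

where $c_\star$ is a sufficiently large absolute constant. The constants in $O(\cdot)$ in Lemmas 5–7 and their proofs do not depend on $c_\star$.

**Preprocessing.** If a column of $B$ is zero, we make its variable large enough to satisfy every row of $C$ that contains it. We then delete the variable and those rows. We scale the remaining variables so that $\max_j|B_{ji}|=1$, which gives $u\le\mathbf 1$. All iterates will satisfy $x\ge\zeta\mathbf 1$. Hence rows of $C$ with an entry above $1/\zeta$ hold automatically, and we delete them too.

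**Objective.** Let $\mathcal P$ and $\mathcal C$ index the rows of $B$ and $C$. For $1\le\beta\le2\ln(\Gamma)/\varepsilon$, we take $f=\sum_j\varphi_j$, where

$$\begin{aligned}j\in\mathcal P:&\quad\varphi_j(x)=e^{\beta(B_jx-b_j)},&&\omega_j(x)=\beta\varphi_j(x),&&A_j=|B_j|,\\ j\in\mathcal C:&\quad\varphi_j(x)=(C_jx)^{-\beta},&&\omega_j(x)=\beta\varphi_j(x)/(C_jx),&&A_j=C_j.\end{aligned}$$

Let $A$ be the matrix with rows $A_j$. Then $|\nabla f|\le A^\top\omega$.

**Preconditioned step.** We run Algorithm 1 with $z_{\rm in}=\zeta\mathbf 1$ and

$$\gamma=\lambda^{-7},\quad\alpha=\lambda^{-11}/\beta,\quad\alpha_k=\alpha\min\{1,e^{\gamma k}\},\quad k_0=\lceil3\lambda/\gamma\rceil,\quad N=\lceil\lambda^2/\alpha\rceil.$$

Note that $h\le\lambda$. Row $j$ is *flagged* at step $k$, written $\chi_{k,j}=1$, if $j\in\mathcal P$ and $A_jz_k>\lambda^2$. Otherwise $\chi_{k,j}=0$. Starting from $p_{-k_0-1}=e^{-\lambda}\mathbf 1$, we set

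$$p_{k,j}=\max\big\{\lambda^2\alpha_k\omega_j(y_k),\ (1+2^{-7}\chi_{k,j})\,p_{k-1,j}\big\},\qquad\theta_k=\tfrac1{16}\chi_k\odot p_k,\tag{7}$$

$$z_{k+1}=\max\Big\{\zeta\mathbf 1,\ z_k\odot\exp\Big(-\frac{\alpha_k\nabla f(y_k)+A^\top\theta_k}{A^\top p_k}\Big)\Big\}.\tag{8}$$

This is a multiplicative step with the diagonal preconditioner $A^\top p_k$, so it needs no per-coordinate radius. The term $\theta_k$ keeps $|B|z_k$ polylogarithmic without projecting onto a polytope.

We call $x$ *admissible* if $x\ge\zeta\mathbf 1$, $|B|x\le2\lambda^2\mathbf 1$ and $f(x)\le\Gamma$. In the next three lemmas, Assumption 4 holds and $x_{\rm in}$ is admissible. Let $T-1$ be the first step $k$ with $\max_jp_{k,j}>e^\lambda$, and let $T=N$ if there is no such step. Put $\rho_{k,j}=1-p_{k-1,j}/p_{k,j}$. First, we show that the iterates and the weights change slowly.

**Lemma 5.** *For all $k<T$ and all $j$:*

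- *(i) $|v_k|\le z_k/8$, and the vectors $|B|z_k$, $|B|z_{k+1}$, $|B|x_k$ are at most $2\lambda^2\mathbf 1$;*
- *(ii) if $k\le0$, then $\varphi_j(x_k)$ and $\varphi_j(y_k)$ are at most $2\varphi_j(x_{\rm in})$;*
- *(iii) $\rho_{k,j}\le2^{-7}$ if row $j$ is flagged, $\rho_{k,j}\le5\gamma$ otherwise, and $\sum_{k<T}\rho_{k,j}\le3\lambda$.*

Next, we bound the contribution of each row. Let $D_j$ and $\ell_{k,j}$ be the Bregman divergence of $\varphi_j$ and its tangent at $y_k$. Define

$$\bar u=u+\zeta\mathbf 1,\qquad\bar\varphi_j=\max_{k<T}\varphi_j(y_k),\qquad d_j(z',z)=\sum_iA_{ji}\Big(z_i'\ln\frac{z_i'}{z_i}-z_i'+z_i\Big).$$

**Lemma 6.** *For all $k<T$ and all $j$,*

$$D_j(w_{k+1},y_k)\le p_{k,j}d_j(z_{k+1},z_k)+\tfrac18D_j(x_k,y_k),\tag{9}$$

$$\begin{aligned}&\alpha_k\ell_{k,j}(\bar u)+\rho_{k,j}p_{k,j}d_j(\bar u,z_k)-\theta_{k,j}A_j(z_{k+1}-\bar u)\\&\qquad\le e\alpha_k+\tfrac18D_j(x_k,y_k)+O(\lambda^{-3})\rho_{k,j}\bar\varphi_j-\chi_{k,j}p_{k,j}.\end{aligned}\tag{10}$$

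The remaining obstacle is $\sum_j\bar\varphi_j$. It could be far larger than $\max_kf(y_k)$, because different rows peak at different times. The tree from Section 3 bounds it by the dissipation, which yields the following.

**Lemma 7.** *The output $x_{\rm out}$ is admissible, and $f(x_{\rm out})\le\Gamma/2$.*

The full method starts from $x=\mathbf 1/n$ and $\beta=1$. After each epoch, it multiplies $\beta$ by $1+1/\log_2\Gamma$ and restarts from the output. It stops after the first epoch with $\beta\ge\ln(\Gamma)/\varepsilon$.

**Theorem 3.** *Under Assumption 4, this deterministic method returns $x\ge0$ with*

$$Bx\le b+\varepsilon\mathbf 1,\qquad Cx\ge(1-\varepsilon)\mathbf 1$$

*after $O(\varepsilon^{-1}\ln^{15}(mn/\varepsilon))$ iterations. Each iteration uses $O(1)$ products with $B$, $|B|$, $C$ and their transposes, together with entrywise operations. In real arithmetic, the depth is $\tilde O(1/\varepsilon)$ and the work is $\tilde O(\mathrm{nnz}/\varepsilon)$.*

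We have not tried to optimize the power of the logarithm.

### 5.2 Positive Linear Programs and $\ell_\infty$ Regression

**Positive linear programs.** The number of iterations is fixed in advance. If the output fails the two inequalities, then (3) is infeasible. Pure packing and covering programs follow by treating the objective as one more row and bisecting on its value. This answers Q2.

**Regression with the best diagonal scaling.** Let $x^*$ minimize $\|Bx-b\|_\infty$, and suppose that we know one number

$$\varrho\ge\big\||B|\,|x^*|\big\|_\infty=\inf_{\mathbf D\succ0\text{ diagonal}}\|B\mathbf D\|_{\infty\to\infty}\|\mathbf D^{-1}x^*\|_\infty.$$

Split $x$ into positive and negative parts, include each row with both signs, and divide by $\varrho$. Then bisect on the optimal value, which lies in $[\|b\|_\infty-\varrho,\|b\|_\infty]$. For $\varepsilon\le\varrho$, Theorem 3 gives additive error $\varepsilon$ in $\tilde O(\varrho/\varepsilon)$ iterations.

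# Appendix

## A Proofs for Section 2

### A.1 Proof of Lemma 1

Let $u=y-x$, $x_s=x+su$ and $\phi(s)=\|u\|_{x_s}^2$. Then $|\phi'|\le M\|u\|\phi$ and $D(y,x)=\int_0^1(1-s)\phi(s)\,ds$. If $M\|u\|\le1$, then $\phi(s)\le e^s\phi(0)$, so $D(y,x)\le(e-2)\phi(0)$. This proves the first claim.

The symmetric form $\nabla^3f(x_s)[\cdot,\cdot,v]$ lies between $\pm M\|v\|\nabla^2f(x_s)$. Hence

$$|\nabla^3f(x_s)[u,v,v]|\le M\|v\|\,\|u\|_{x_s}\|v\|_{x_s}.$$

The left-hand side is $|\frac d{ds}\|v\|_{x_s}^2|$. Integrating the derivative of $(\|v\|_{x_s}^2+\eta)^{1/2}$ and letting $\eta\downarrow0$ gives

$$\big|\|v\|_y-\|v\|_x\big|\le\tfrac12M\|v\|\int_0^1\sqrt\phi.$$

Let $\vartheta=1/(2+MR)$. Since $\phi(s)\le e\phi(s-\vartheta)$ on $[1-\vartheta,1]$, the Cauchy–Schwarz inequality gives

$$\int_0^1\sqrt\phi\le(1+\sqrt e)\int_0^{1-\vartheta}\sqrt\phi\le(1+\sqrt e)\sqrt{\ln(1/\vartheta)\,D(y,x)}.\qquad\square$$

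## B Proofs for Section 3

### B.1 Proof of Lemma 2

Since $\ell_k$ is affine and $f=\ell_k+D(\cdot,y_k)$,

$$f(w_{k+1})=(1-\alpha_k)\big[f(x_k)-D(x_k,y_k)\big]+\alpha_k\ell_k(z_{k+1})+D(w_{k+1},y_k).\tag{11}$$

For $t\ge1$, expand $f$ around $x_t$ at each of the averaged points. The linear terms cancel. Keeping one of the divergences, we get

$$(c_t+1)f(x_t)+D(x_{\pi(t)},x_t)\le f(w_t)+\sum_{i<c_t}f(x_{t-2^i}).$$

Sum over $1\le t\le T$. A point $x_s$ with $s\ge1$ appears on the right only for $t=s+2^i$ with $2^i\mid s$, hence at most $c_s$ times. The point $x_0$ appears only when $t$ is a power of two, hence at most $h-1$ times. Using $f\ge0$, and $x_t=w_t$ for $t\le0$, we obtain

$$\sum_{-k_0<t\le T}f(x_t)+\sum_{t=1}^TD(x_{\pi(t)},x_t)\le(h-1)f(x_0)+\sum_{-k_0<t\le T}f(w_t).$$

The term with $x_0$ is absent if $T\le0$. Substitute (11), cancel the common terms, and use $f(x_T)\ge0$ and $1-\alpha_k\ge\frac12$. $\square$

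## C Proofs for Section 4

### C.1 Proof of Lemma 3

The square root is operator monotone and its trace is concave. Therefore $P_{k+1}\succeq P_k$ and

$$\operatorname{tr}P_{k+1}-\operatorname{tr}P_k\le\|v_k\|_{P_k}^2/(2R^2).\tag{12}$$

The optimality condition in (4) gives $\|v_k\|_{P_k}^2\le-\langle g_k,v_k\rangle\le R\|g_k\|_*$, which proves (iii). It also gives

$$2\langle g_k,z_{k+1}-x^*\rangle\le\|z_k-x^*\|_{P_k}^2-\|z_{k+1}-x^*\|_{P_k}^2-\|v_k\|_{P_k}^2.$$

By monotonicity of $P_k$ and (12), the right-hand sides sum to at most $R^2\operatorname{tr}P_N-2R^2(\operatorname{tr}P_N-r\delta)$. This proves (i).

For (ii), let $E_k=P_{k+1}^2-P_k^2$ and $Y_k(t)=(P_k^2+tI)^{-1}$. Since $q(v_k)\preceq R^2I$, the matrix $Z=Y_k^{1/2}E_kY_k^{1/2}$ satisfies $0\preceq Z\preceq I$. Hence $Z\preceq2(I-(I+Z)^{-1})$, that is,

$$Y_kE_kY_k\preceq2(Y_k-Y_{k+1}).\tag{13}$$

Let $a$ be a unit vector and $\bar p=\|P_N\|_{\rm op}$. Then

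$$\begin{aligned}\frac1R\Big(\sum_ka^\top q(v_k)a\Big)^{1/2}&=\Big(\sum_k\|E_k^{1/2}P_k^{-1}a\|_2^2\Big)^{1/2}\\&\overset{(a)}\le\frac1\pi\int_0^\infty\Big(\sum_ka^\top Y_kE_kY_ka\Big)^{1/2}\frac{dt}{\sqrt t}\\&\overset{(b)}\le\frac{\sqrt2}\pi\int_0^\infty\Big(\frac1{\delta^2+t}-\frac1{\bar p^2+t}\Big)^{1/2}\frac{dt}{\sqrt t}\\&\overset{(c)}\le\frac{\sqrt2}\pi\Big(4+2\ln\frac{\bar p}\delta\Big),\end{aligned}$$

where (a) uses $P_k^{-1}=\frac1\pi\int_0^\infty Y_k(t)t^{-1/2}dt$ and Minkowski's inequality; (b) uses (13); and (c) bounds the bracket by $\min\{\delta^{-2},t^{-1},\bar p^2t^{-2}\}$. Finally, $2\sqrt2<\pi$. $\square$

### C.2 Proof of Lemma 4

Attach the tree from Section 3 to a new root $x^*$ by the edge $(x^*,x_0)$. Every $y_k$ now has depth at most $h$. For a non-root node $a$, let $b_a$ be the divergence on the edge to its parent $a'$. For $a=x_0$ we take $b_a=D(x_0,x^*)$, which is at most $f(x_0)-f^*$ by the optimality of $x^*$. Hence $\sum_ab_a\le\mathcal E_N+f(x_0)-f^*$.

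For an index set $I$, let $\xi_I=\sum_{k\in I}s_kv_k$. The trajectory is fixed, and expectations are over the signs only. We have $\mathbb E\|\xi_I\|^2\le V$ and $\mathbb E\|\xi_I\|_a^2=\sum_{k\in I}\|v_k\|_a^2$. Lemma 1 applies with either order of the arguments of $D$. Applying it to $\xi_I$ and taking $L^2$ norms gives

$$\Big(\sum_{k\in I}\|v_k\|_a^2\Big)^{1/2}\le\Big(\sum_{k\in I}\|v_k\|_{a'}^2\Big)^{1/2}+\bar M\sqrt{Vb_a}.\tag{14}$$

Let $a_l(k)$ be the ancestor of $y_k$ at depth $l$, or $y_k$ itself if its depth is smaller. Put $U_l=(\sum_k\|v_k\|_{a_l(k)}^2)^{1/2}$. For each node $a$ of depth $l$, apply (14) to $I=\{k:a_l(k)=a\}$. These sets are disjoint, so the Euclidean triangle inequality gives

$$U_l\le U_{l-1}+\bar M\Big(V\sum_{\operatorname{depth}(a)=l}b_a\Big)^{1/2}.$$

Moreover, $U_0^2=\mathbb E\|\sum_ks_kv_k\|_{x^*}^2\le L_*V$. Summing over $l$ and using Cauchy–Schwarz yields

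$$U_h\le\sqrt{VL_*}+\bar M\Big(Vh\sum_ab_a\Big)^{1/2}.$$

Squaring completes the proof. $\square$

### C.3 Proof of Theorem 1

Consider one epoch, conditionally on its starting point. Write $\Delta=f-f^*$ and $\nu_k=g_k-\nabla f(y_k)$. Let $\mathcal G$ be the event $\operatorname{tr}P_N\le\delta e^{\Lambda-2}$.

On $\mathcal G$, Lemma 3(ii) gives $\sum_kq(v_k)\preceq\Lambda^2R^2I$. Condition (5) then implies $\alpha\le\frac12$, $\alpha MR\le1$ and $4\alpha^2Vh\bar M^2\le1$. Since $w_{k+1}-y_k=\alpha v_k$, Lemmas 1 and 4 give

$$\sum_kD(w_{k+1},y_k)\le2\alpha^2VL_*+\tfrac12\big(\mathcal E_N+\Delta(x_0)\big).$$

Apply Lemma 2 to $\Delta$, whose tangents are non-positive at $x^*$. The dissipation cancels. By Lemma 3(i), on $\mathcal G$,

$$\alpha\sum_k\Delta(x_k)\le(h+\tfrac12)\Delta(x_0)+2\alpha^2\kappa\Lambda^2R^2L_*+\alpha(\varepsilon+Z_1+Z_2),\tag{15}$$

where $Z_1=|\sum_k\langle\nu_k,z_k-x^*\rangle|$ and $Z_2=|\sum_k\langle\nu_k,v_k\rangle|$.

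The terms in $Z_1$ are martingale differences with variance at most $\sigma^2R^2$, so $\mathbb EZ_1\le\sigma R\sqrt N$. On $\mathcal G$ we have $\sum_k\|v_k\|_\Sigma^2\le\sigma\Lambda^2R^2$. Cauchy–Schwarz then gives $\mathbb E[Z_2\mathbf 1_{\mathcal G}]\le\Lambda\sigma R\sqrt N$.

Outside $\mathcal G$ we use $\Delta\le GR\le\Theta\varepsilon$. Since $\mathbb E\|g_k\|_*\le G+\sigma$, Lemma 3(iii) and Markov's inequality give

$$\mathbb P(\mathcal G^c)\le rN\Theta e^{2-\Lambda}=1/(N\Theta).$$

Dividing (15) by $\alpha N=3h$ and using convexity, we obtain

$$\mathbb E\Delta(x_{\rm out})\le\tfrac12\Delta(x_{\rm in})+\frac{6h\kappa\Lambda^2L_*R^2}{N^2}+\frac{(\Lambda+1)\sigma R}{\sqrt N}+\frac{2\varepsilon}N.$$

Unrolling this recursion and using $\Lambda\ge2$ proves the bound. For (6), take $S=\lceil\log_2(4\Theta)\rceil$ and the smallest $N$ that satisfies (5) and makes each remaining term at most $\varepsilon/4$. $\square$

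### C.4 Proof of Theorem 2

We raise the chain quadratic of Nesterov (2004) to a power. For $s\in\mathbb R^T$ and an integer $p\ge1$, let

$$y(s)=\sqrt T\,(1-s_1,\ s_1-s_2,\ \dots,\ s_{T-1}-s_T),\qquad\Phi(y)=(1+\|y\|_2^2)^p.$$

Split the coordinates of $x$ into $T$ blocks of size $T+1$. Let $U$ have rows $u_1,\dots,u_T$, with $u_j$ supported on block $j$. Normalize $\|u_j\|_2=\sqrt T$ in the Euclidean case and $\|u_j\|_1=1$ in the $\ell_\infty$ case. In both cases $\|Ux\|_2\le\sqrt T\|x\|$, and $Ux^*=\mathbf 1$ for some $x^*\in Q$. Define

$$f(x)=\frac{2\varepsilon}{2^p-1}\Phi(y(Ux)).$$

The map $x\mapsto y(Ux)$ is affine and $2T$-Lipschitz, and it vanishes at $x^*$.

**Error.** Pad the queries to $T-1$ and treat the output as query $T$. After query $k$, choose $u_k$ orthogonal to queries $1,\dots,k$. At query $k$ we then have $s_k=\dots=s_T=0$. The value and the gradient there depend only on $u_1,\dots,u_k$, so the construction is consistent. At the output, $s_T=0$, so the entries of $y$ sum to $\sqrt T$ and $\|y\|_2\ge1$. The error is at least $2\varepsilon$.

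**Constants.** Let $\Psi=1+\|y\|_2^2$ and $a(u)=\langle y,u\rangle/\Psi$. Then $\nabla^2\Phi[u,u]=\Phi\,(H_1+H_2)$, where $H_1=4p(p-1)a(u)^2$ and $H_2=2p\|u\|_2^2/\Psi$. Differentiating once more gives

$$\nabla^3\Phi[u,u,v]=\Phi\big[(2p-4)a(v)H_1+(2p-2)a(v)H_2+8p(p-1)a(u)\langle u,v\rangle/\Psi\big].$$

We have $|a(v)|\le\|v\|_2/2$. By the AM–GM inequality, the last term in the bracket is at most $\sqrt{2p}\,\|v\|_2(H_1+H_2)$ in absolute value. Thus $\Phi$ is $3p$-quasi-self-concordant, and $M\le6pT$.

Since $\nabla^2\Phi(0)=2pI$, we get $L_*R^2/\varepsilon\le64pT^2/(2^p-1)$. Since $\|y\|_2\le3T$ on $Q$, we get $\ln(GR/\varepsilon)=O(p\ln T)$.

For (a), take $p=1$, in which case $f$ is quadratic. For (b), take $p$ to be a large constant multiple of $\ln T$, rounded up. $\square$

## D Proofs for Section 5

The preprocessing and the bound $\beta n\zeta\le1$ give the following facts:

- $\zeta\mathbf 1\le\bar u\le2\cdot\mathbf 1$;
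- $A_j\bar u\le2$ and $\varphi_j(\bar u)\le e$ for $j\in\mathcal P$;
- $A_j\bar u\le2n/\zeta$ and $\varphi_j(\bar u)\le1$ for $j\in\mathcal C$.

Since $\ln(2/\zeta)\le\lambda$, we also have

$$d_j(\bar u,z)\le A_jz+\lambda A_j\bar u\qquad\text{for all }z\ge\zeta\mathbf 1.\tag{16}$$

### D.1 Proof of Lemma 5

**(i)** By (7), $|\alpha_k\nabla f(y_k)|\le\lambda^{-2}A^\top p_k$. The exponent in (8) therefore lies in $[-\frac1{16}-\lambda^{-2},\lambda^{-2}]$. Hence $|v_k|\le z_k/8$ and $z_{k+1}\le e^{\lambda^{-2}}z_k$.

Each flag multiplies a weight by at least $1+2^{-7}$, and $p_{T-2,j}\le e^\lambda$. So each row is flagged $O(\lambda)$ times before step $T$. No row is flagged at the first step. For $j\in\mathcal P$, counting from the last unflagged step gives

$$A_jz_{k+1}\le\lambda^2e^{\lambda^{-2}O(\lambda)}\le2\lambda^2.$$

The bound for $x_k$ follows because it is a convex combination of $x_{\rm in}$ and the points $z_t$.

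**(ii)** Let $\psi$ be $\varphi_j$ or $\omega_j$. We claim that, for some $\tau=O(\lambda^{-9})$,

$$\max\{\psi(y_k),\psi(w_{k+1})\}\le e^\tau\psi(x_k),\qquad\psi(w_{k+1})\le e^\tau\sqrt{\psi(x_k)\psi(y_k)}.\tag{17}$$

For $j\in\mathcal P$, part (i) shows that the values of $\ln\psi$ at the three points differ by $O(\alpha\beta\lambda^2)$.

For $j\in\mathcal C$, the function $\psi$ is log-convex, non-increasing, and homogeneous of degree $-\beta$ or $-\beta-1$. We have $y_k,w_{k+1}\ge(1-\alpha)x_k$. Since $z_{k+1}\ge z_k/2$, we also have $w_{k+1}\ge(1-\alpha)(x_k+y_k)/2$. This proves (17).

There is no averaging during the warm-up, and $(k_0+1)\tau=O(1/\lambda)$. Part (ii) follows.

**(iii)** We prove by induction that

$$\lambda^2\alpha_k\omega_j(x_k)\le e^{4\gamma}p_{k-1,j}.\tag{18}$$

This holds at $k=-k_0$ because $\alpha_{-k_0}\le\alpha e^{-3\lambda}$ and $\omega_j(x_{\rm in})\le\beta\Gamma^2$.

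For the inductive step, use (17), (7), $\tau\le\gamma$ and $\alpha_{k+1}\le e^\gamma\alpha_k$:

$$\lambda^2\alpha_{k+1}\omega_j(w_{k+1})\le e^{2\gamma}\sqrt{e^{4\gamma}p_{k-1,j}\,p_{k,j}}\le e^{4\gamma}p_{k,j}.$$

If $k+1\le0$, this is (18). Otherwise $x_{k+1}$ is an average of $w_{k+1}$ and points $x_t$ with $0\le t\le k$, for which $\alpha_t=\alpha_{k+1}$. Convexity of $\omega_j$ and monotonicity of the weights then give (18).

By (17) and (18), $\lambda^2\alpha_k\omega_j(y_k)\le e^{5\gamma}p_{k-1,j}$. Since $e^{5\gamma}\le1+2^{-7}$, both bounds on $\rho_{k,j}$ follow from (7). Finally, $p_{T-1,j}\le2e^\lambda$, so $\sum_k\rho_{k,j}\le\ln(e^\lambda p_{T-1,j})\le3\lambda$. $\square$

### D.2 Proof of Lemma 6

Fix $k$ and $j$, and drop these indices from $p,\rho,\theta,\ell$. Put $\varphi=\varphi_j(y_k)$, $a=\alpha_k\omega_j(y_k)\le p$ and $d=d_j(z_{k+1},z_k)$. For $j\in\mathcal C$, also write $X=C_jx_k$, $Y=C_jy_k$ and $Z=C_jz_k$. These satisfy

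$$(1-\alpha_k)(Y-X)=\alpha_k(Z-Y).\tag{19}$$

**Proof of (9).** Since $|v_k|\le z_k/8$, we have $d\ge\frac13\sum_iA_{ji}v_{k,i}^2/z_{k,i}$. By Cauchy–Schwarz,

$$(A_j|v_k|)^2\le3(A_jz_k)\,d.$$

*Case $j\in\mathcal P$.* The number $t=\alpha_k\beta B_jv_k$ satisfies $|t|\le1$. Hence

$$D_j(w_{k+1},y_k)=\varphi(e^t-1-t)\le\varphi t^2\le6\alpha\beta\lambda^2ad\le pd.$$

*Case $j\in\mathcal C$ and $Z\le2Y$.* Here $|C_jw_{k+1}-Y|\le\alpha Y/4$. On this interval, the second derivative of $s\mapsto s^{-\beta}$ is at most $4\beta^2\varphi/Y^2$. Hence

$$D_j(w_{k+1},y_k)\le2\beta^2\varphi\alpha_k^2(C_jv_k)^2/Y^2\le12\alpha\beta ad\le pd.$$

*Case $j\in\mathcal C$ and $Z>2Y$.* By (19), $Y-X\ge\alpha_kZ/2$. Thus $|C_jw_{k+1}-Y|\le\alpha_kZ/8\le(Y-X)/4$. The second derivative of $s^{-\beta}$ is decreasing, so the integral form of the Taylor remainder gives $D_j(w_{k+1},y_k)\le D_j(x_k,y_k)/16$.

**Proof of (10).** By convexity, $\ell(\bar u)\le\varphi_j(\bar u)\le e$.

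*Flagged rows.* We have $A_jz_k>\lambda^2$ and $z_{k+1}\ge\frac78z_k$. By (16) and Lemma 5(iii),

$$\rho p\,d_j(\bar u,z_k)-\theta A_j(z_{k+1}-\bar u)\le\tfrac1{64}pA_jz_k-\tfrac1{32}pA_jz_k\le-p.$$

For unflagged rows, $\theta=0$, and (10) is immediate if $\rho=0$. We may therefore assume $0<\rho\le5\gamma$, in which case $p=\lambda^2a$.

*Unflagged $j\in\mathcal P$.* By (16) and Lemma 5(i),

$$\rho p\,d_j(\bar u,z_k)\le4\lambda^4\alpha\beta\rho\varphi\le4\lambda^{-7}\rho\bar\varphi_j.$$

*Rows $j\in\mathcal C$.* We treat the two terms of (16) separately. Let $t=\lambda^3\rho\le1$. Since $\alpha_k\ell(\bar u)=\alpha_k(1+\beta)\varphi-aA_j\bar u$, we have

$$\alpha_k\ell(\bar u)+\rho p\lambda A_j\bar u=(1-t)\alpha_k\ell(\bar u)+t\alpha_k(1+\beta)\varphi\le\alpha_k+2\lambda^{-8}\rho\bar\varphi_j.$$

For the other term, let $s=\alpha_k\beta\max\{Z-Y,0\}/Y$. If $s>0$, then $X<Y$. The decreasing second derivative and (19) then give

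$$D_j(x_k,y_k)\ge\tfrac12\beta^2\varphi(Y-X)^2/Y^2\ge\tfrac12\varphi s^2.$$

Therefore,

$$\begin{aligned}\rho pZ&\le\lambda^2\rho\varphi(\alpha_k\beta+s)\\&\le\lambda^{-9}\rho\varphi+\tfrac1{16}\varphi s^2+4\lambda^4\rho^2\varphi\\&\le\tfrac18D_j(x_k,y_k)+21\lambda^{-3}\rho\bar\varphi_j.\qquad\square\end{aligned}$$

### D.3 Proof of Lemma 7

**Peaks.** Each $\sqrt{\varphi_j}$ is convex. Substituting its gradient inequality into the definition of $D_j$ gives

$$D_j(x,y)\ge\big(\sqrt{\varphi_j(x)}-\sqrt{\varphi_j(y)}\big)^2.$$

Let $\mathcal E_{T,j}$ be the dissipation of $\varphi_j$, so that $\sum_j\mathcal E_{T,j}=\mathcal E_T$. For $0\le k<T$, follow the tree path from $x_0$ to $y_k$ and apply Cauchy–Schwarz. This gives $\varphi_j(y_k)\le2\varphi_j(x_0)+2h\mathcal E_{T,j}$. Together with Lemma 5(ii), we obtain

$$\sum_j\bar\varphi_j\le4\Gamma+2h\mathcal E_T.\tag{20}$$

**Main inequality.** Step (8) minimizes

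$$\langle\alpha_k\nabla f(y_k)+A^\top\theta_k,z\rangle+\sum_jp_{k,j}d_j(z,z_k)$$

over $z\ge\zeta\mathbf 1$. The three-point inequality gives

$$\begin{aligned}\alpha_k\ell_k(z_{k+1})\le{}&\alpha_k\ell_k(\bar u)-\langle\theta_k,A(z_{k+1}-\bar u)\rangle\\&+\sum_jp_{k,j}\big[d_j(\bar u,z_k)-d_j(\bar u,z_{k+1})-d_j(z_{k+1},z_k)\big].\end{aligned}$$

After summation over $k<T$, the terms with $d_j(\bar u,\cdot)$ total at most

$$e^{-\lambda}\sum_jd_j(\bar u,z_{\rm in})+\sum_{k,j}\rho_{k,j}p_{k,j}d_j(\bar u,z_k).$$

By (16), the first part is at most $2mn(\lambda+1)e^{-\lambda}/\zeta\le1$. Now combine Lemmas 2, 5(ii), 5(iii) and 6:

$$\begin{aligned}&\sum_{k<T}\alpha_kf(x_k)+\tfrac12\mathcal E_T+\sum_{k<T}\langle\chi_k,p_k\rangle\\&\qquad\le2h\Gamma+1+em\sum_{k<T}\alpha_k+\tfrac14\mathcal E_T+O(\lambda^{-2})\sum_j\bar\varphi_j.\end{aligned}$$

By (20) and $h\le\lambda$, the last term is at most $\Gamma+\mathcal E_T/8$. Hence

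$$\sum_{k<T}\alpha_kf(x_k)+\tfrac18\mathcal E_T+\sum_{k<T}\langle\chi_k,p_k\rangle\le3\lambda\Gamma+em\sum_{k<T}\alpha_k.\tag{21}$$

**The weights stay bounded.** We have $\sum_k\alpha_k\le\alpha N+1\le\lambda^2+2$. So the right-hand side of (21) is $O(\lambda^2\Gamma)$, and (20) gives $\bar\varphi_j=O(\lambda^3\Gamma)$.

Suppose that $p_{T-1,j}>e^\lambda$. If row $j$ is flagged at step $T-1$, then (21) gives $p_{T-1,j}=O(\lambda^2\Gamma)$. Otherwise,

$$p_{T-1,j}=\lambda^2\alpha_{T-1}\omega_j(y_{T-1})\le\max\{1,\bar\varphi_j\}^2=O(\lambda^6\Gamma^2).$$

Both bounds are below $e^\lambda$ when $c_\star$ is large, which is a contradiction. Thus $T=N$.

**Conclusion.** Dividing (21) by $\alpha N\ge\lambda^2$ and using convexity gives

$$f(x_{\rm out})\le3\Gamma/\lambda+3m\le\Gamma/2.$$

The other admissibility conditions follow from (8) and Lemma 5(i). $\square$

### D.4 Proof of Theorem 3

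Assumption 4 implies $b\ge-\mathbf 1$. At $x=\mathbf 1/n\ge u/n$ and $\beta=1$, we have $|B|x\le\mathbf 1$. We also have $\varphi_j\le e^2$ on $\mathcal P$ and $\varphi_j\le n$ on $\mathcal C$. So the initial point is admissible.

By Lemma 7, each epoch ends with $f\le\Gamma/2$. The update of $\beta$ multiplies each $\varphi_j$ by $\varphi_j^{1/\log_2\Gamma}\le2$. Hence the next starting point is admissible as well.

In the last epoch, $\ln(\Gamma)/\varepsilon\le\beta\le2\ln(\Gamma)/\varepsilon$. The bound $\varphi_j(x)\le\Gamma$ then gives $B_jx-b_j\le\varepsilon$ and $C_jx\ge e^{-\varepsilon}\ge1-\varepsilon$.

An epoch has $k_0+N=O(\lambda^{13}\beta)$ iterations. The values of $\beta$ form a geometric sequence with sum $O(\lambda^2/\varepsilon)$. The total is $O(\lambda^{15}/\varepsilon)$ iterations, each of logarithmic depth and nearly linear work. $\square$
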